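\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[round,semicolon]{natbib}

\theoremstyle{plain}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{axiom}{Axiom}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\w}{\mathbf{w}}
\DeclareMathOperator{\diag}{diag}

\title{Group rank reversal without right-left asymmetry: minimal counterexamples for the Eigenvector Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
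Rank reversal of the Eigenvector Method in group decision making has been traced back to the difference between the right and the inverse left eigenvectors. We find the number of alternatives at which this explanation breaks down. If the two eigenvectors coincide for each individual matrix and for the group matrix, then unanimous preferences are preserved for at most four alternatives, but with five or more, the common winner of two decision-makers may finish last. If they coincide on a whole domain that is closed under aggregation and row multiplication, then unanimous preferences are preserved for at most five alternatives, but not necessarily for six. Counterexamples of the second kind exist for every composite number of alternatives from six on, and for every sufficiently large number.

\medskip
\noindent\textbf{\emph{JEL} classification number}: C44, D71

\noindent\textbf{\emph{MSC} classes}: 15B48, 90B50, 91B08
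\end{abstract}

\section{Introduction}

\citet{Csato2017} has offered an explanation for the strong rank reversal discovered by \citet{PM2016}, in which the Eigenvector Method, applied to the aggregated pairwise comparison matrix, rejects the favourite of every decision-maker. He derives the reversal from right-left asymmetry, the disagreement of the right and inverse left eigenvectors \citep{JBW1979}, and shows that both first appear with four alternatives. Asymmetry is therefore sufficient to produce a reversal. We ask whether it is also necessary: is a group safe if its matrices are free of asymmetry?

There are three main results, where $n$ is the number of alternatives.
\begin{enumerate}
\item[(1)] Suppose that the two eigenvectors coincide for all individual matrices and for their aggregate. A unanimous preference can then be overturned if and only if $n\ge5$ (Propositions~\ref{P:four} and~\ref{P:profile}).
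\item[(2)] Suppose that they coincide on a whole set of matrices closed under aggregation and row multiplication, so that no subgroup and no reweighting of the decision-makers reveals any asymmetry. Then no reversal occurs for $n\le5$ (Proposition~\ref{P:five}).
\item[(3)] The bound in (2) is sharp. Two decision-makers with arbitrarily small inconsistency give a counterexample for $n=6$, for every larger composite $n$, and for every sufficiently large $n$ (Propositions~\ref{P:composite} and~\ref{P:large}). Finitely many primes $n\ge7$ are left undecided.
\end{enumerate}
We also bound the size of these reversals in terms of inconsistency, with the best possible exponent (Proposition~\ref{P:size}).

The closest earlier results are the following. \citet{DeTurck1987} constructs inconsistent matrices for which the two eigenvectors agree. \citet{Csato2024} studies asymmetry by simulation, names it as a potential cause of the aggregation problem, and asks for a description of the matrices without it. Lemma~\ref{L:four} gives one for $n=4$. \citet{FJ2026} show that the two eigenvectors can induce any pair of orders if $n\ge4$. \citet{Csato2018} characterizes the row geometric mean ranking by anonymity, responsiveness and aggregation invariance on the set of all matrices. \citet{BC2026} survey asymmetry, group rank reversal and the link between them. We know of no earlier study of the converse of that link.

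\section{Pairwise comparison matrices and their eigenvectors}

\begin{definition}
\emph{Pairwise comparison matrix}: A positive $n\times n$ matrix $\A=[a_{ij}]$ with $a_{ij}a_{ji}=1$ for all $i,j$. These matrices form the set $\mathcal{A}^{n\times n}$. The \emph{opposite} of $\A$ is $\A^-=[1/a_{ij}]=\A^\top$.
\end{definition}

\begin{definition}
\emph{Eigenvector Method} ($EM$) \citep{Saaty1980}: The weight vector $\w(\A)$ is the right Perron vector of $\A$, normalized to have sum one. We write $i\succeq_\A j$ if $w_i(\A)\ge w_j(\A)$, and $i\succ_\A j$ if the inequality is strict.
\end{definition}

The Perron eigenvalue satisfies $\lambda_{\max}(\A)\ge n$, with equality exactly when $\A$ is \emph{consistent}, that is, of the form $[v_i/v_j]$. Inconsistency will be measured by $\lambda_{\max}(\A)-n$.

\begin{definition}
\emph{Rescaling}: A matrix $\D\A\D^{-1}$, where $\D$ is a positive diagonal matrix. It is a \emph{row multiplication} on $i$ by $\alpha$ if $d_{ii}=\alpha$ and the other diagonal entries are $1$.
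\end{definition}

Every rescaling is a sequence of row multiplications. It preserves the eigenvalues and the product of the entries along any directed cycle. It multiplies the right Perron vector by $\D$ and the left one by $\D^{-1}$.

\begin{definition}
\emph{Right-left symmetry}: An irreducible nonnegative matrix is \emph{RL-symmetric} if the entrywise inverse of its right Perron vector is a left Perron vector.
\end{definition}

This property is preserved by rescaling, relabelling and transposition. Since Perron vectors are continuous, it also passes to irreducible limits.

The \emph{normal form} of $\A$ is the rescaling with entries $\bar a_{ij}=a_{ij}w_j(\A)/w_i(\A)$. All its row sums equal $\lambda_{\max}(\A)$; see \citet{FJ2024} for other uses of this form. Row sums and column sums together will be called \emph{line sums}.

\begin{lemma}\label{L:line}
Let $\A$ be irreducible and nonnegative, and let $\mathbf v$ be a positive vector. All line sums of $[a_{ij}v_j/v_i]$ are equal if and only if $\A$ is RL-symmetric with right Perron vector $\mathbf v$.
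\end{lemma}

\begin{proof}
The row sums equal $\lambda$ if and only if $\A\mathbf v=\lambda\mathbf v$. The column sums equal $\lambda$ if and only if $[1/v_i]$ is a left eigenvector for $\lambda$. A positive eigenvector belongs to the Perron eigenvalue.
\end{proof}

In particular, consistent matrices are RL-symmetric. So are positive circulant matrices, whose weights are uniform.

\begin{definition}
\emph{Aggregation} \citep{AS1983}: A \emph{profile} is a finite list $\A^{(1)},\dots,\A^{(k)}\in\mathcal{A}^{n\times n}$, possibly with repetitions. Its \emph{aggregate} $\A=\A^{(1)}\oplus\dots\oplus\A^{(k)}$ is the entrywise geometric mean. Its \emph{distortion} is the vector given by
\[
\delta_i=w_i(\A)\Big/\prod_{\ell=1}^k w_i\big(\A^{(\ell)}\big)^{1/k}.
\]
A profile is \emph{RL-symmetric} if all its members and its aggregate are RL-symmetric.
\end{definition}

The next observation turns a nonconstant distortion into a rank reversal. Rescalings are used in the same way by \citet{Csato2017} and \citet{FJ2026}.

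\begin{lemma}\label{L:dist}
For any profile and any strict ranking, the members of the profile can be rescaled so that they have a common weight vector inducing this ranking, while the new aggregate strictly prefers $i$ to $j$ whenever $\delta_i>\delta_j$. The new aggregate is a rescaling of the old one.
\end{lemma}

\begin{proof}
Let $\mathbf v$ be positive, and rescale $\A^{(\ell)}$ by $\D_\ell=\diag\big(v_i/w_i(\A^{(\ell)})\big)$. Its weights become proportional to $\mathbf v$. The aggregate is rescaled by $(\D_1\cdots\D_k)^{1/k}$, so its weights become proportional to $[\delta_iv_i]$. Choose $\mathbf v$ in the prescribed order and sufficiently close to the all-ones vector.
\end{proof}

\section{Properties of rankings on a restricted domain}

\begin{definition}
\emph{Domain}: A nonempty set $\mathcal D\subseteq\mathcal A^{n\times n}$ that is closed under aggregation and row multiplication. It is \emph{reversible} if it is also closed under taking the opposite.
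\end{definition}

We restrict three axioms to a domain $\mathcal D$ and state them for the Eigenvector Method. The second is due to \citet{PM2016}, and all three appear in \citet{Csato2017}. In the first two, $\A^{(1)},\dots,\A^{(k)}$ is an arbitrary profile from $\mathcal D$ with aggregate $\A$.

\begin{axiom}
\emph{Aggregation invariance} ($AI$): If $i\succeq_{\A^{(\ell)}}j$ for every $\ell$, then $i\succeq_\A j$. If, in addition, one of the individual preferences is strict, then $i\succ_\A j$.
\end{axiom}

\begin{axiom}
\emph{Group-coherence for choice} ($GCC$): If $i$ is a best alternative in every $\A^{(\ell)}$, then it is a best alternative in $\A$. If, in addition, it is the only best alternative in some $\A^{(\ell)}$, then it is the only one in $\A$.
\end{axiom}

Clearly, $AI$ implies $GCC$, and a profile with constant distortion violates neither.

\begin{axiom}
\emph{Inversion} ($INV$): For every $\A\in\mathcal D$ and all $i,j$, the relations $i\succeq_\A j$ and $j\succeq_{\A^-}i$ are equivalent.
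\end{axiom}

Although inversion is an ordinal requirement, on a domain it forces the two eigenvectors to coincide.

\begin{lemma}\label{L:inv}
$EM$ satisfies $INV$ on a domain if and only if every matrix of the domain is RL-symmetric.
\end{lemma}

\begin{proof}
The vector $\w(\A^-)$ is the left Perron vector of $\A$, so RL-symmetry implies $INV$. Conversely, the normal form of a member of the domain belongs to the domain and has uniform weights. By $INV$, its left Perron vector is uniform as well.
\end{proof}

The explanation given by \citet[Section~4]{Csato2017} now takes the following form.

\begin{lemma}\label{L:csato}
If $EM$ satisfies $GCC$ on a reversible domain, then it satisfies $INV$ there.
\end{lemma}

\begin{proof}
Let $\A$ be a member of the domain in normal form, and let $\B=\D\A^-\D^{-1}$ be the normal form of $\A^-$. Every alternative is best in both $\A$ and $\B$, hence also in $\A\oplus\B=\big[\sqrt{d_{ii}/d_{jj}}\big]$. Thus $\D$ is scalar, $\A^-$ has uniform weights, and $\A$ is RL-symmetric. Apply Lemma~\ref{L:inv}.
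\end{proof}

\section{Analysis of the Eigenvector Method under right-left symmetry}

\subsection{Profiles: the minimal counterexample has five alternatives}

For $n=4$, the matrices of \citet{DeTurck1987} turn out to be the only RL-symmetric ones, up to rescaling.

\begin{lemma}\label{L:four}
A matrix $\A\in\mathcal A^{4\times4}$ is RL-symmetric if and only if there is an $\alpha\ge1$ such that each row of its normal form is a permutation of $(1,1,\alpha,1/\alpha)$.
\end{lemma}

\begin{proof}
Sufficiency follows from reciprocity and Lemma~\ref{L:line}. For necessity, let $e_{ij}=\log\bar a_{ij}$. Comparing row $i$ with column $i$ gives, for an RL-symmetric pairwise comparison matrix of any size,
\begin{equation}\label{E:sinh}
\sum_j\sinh e_{ij}=0,\qquad \sum_j\cosh e_{ij}=\lambda_{\max}(\A).
\end{equation}
Add the second equation for $i=1,2$ and subtract it for $i=3,4$. This yields $|e_{12}|=|e_{34}|$, and similarly for the other two pairings of the alternatives. Let $p\le q\le r$ be the values of $|\sinh e_{ij}|$ on the three pairings. The first equation gives $r=p+q$.

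Suppose that $p>0$, and label the alternatives so that $\sinh e_{12}=\sinh e_{34}=r$. Row~1 forces $e_{13}<0$ and row~3 forces $e_{31}<0$, which is impossible. Hence $p=0$ and $q=r$, and the claim follows from \eqref{E:sinh}.
\end{proof}

\begin{proposition}\label{P:four}
If $n\le4$, then every RL-symmetric profile has constant distortion. Hence it violates neither $AI$ nor $GCC$.
\end{proposition}

\begin{proof}
The normal form of an RL-symmetric matrix has all row products equal to $1$. This follows from Lemma~\ref{L:four} if $n=4$, and directly from \eqref{E:sinh} if $n\le3$. The weights are therefore proportional to the row geometric means, which commute with aggregation.
\end{proof}

\begin{proposition}\label{P:profile}
Let $n\ge5$.
\begin{enumerate}
\item[(a)] There is an RL-symmetric profile of two matrices with a common weight vector whose only best alternative is the only worst alternative of the aggregate. For $n=5$, the inconsistency of both matrices can be arbitrarily small.
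\item[(b)] For any two strict rankings, there is a profile of RL-symmetric matrices with arbitrarily small inconsistency that all induce the first ranking, while their aggregate is consistent and induces the second.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $m=n-2$. Let $\M(u,v,\theta)$ be the pairwise comparison matrix with
\begin{itemize}
\item $e^u$ in positions $(1,j)$ and $(j,2)$ for all $j\ge3$;
\item $e^v$ in position $(2,1)$;
\item $e^\theta$ along the cycle $3\to4\to\dots\to n\to3$;
\end{itemize}
and with $1$ in every position not determined by these through reciprocity. Row~1 and column~2 have sum $1+e^{-v}+me^u$. Row~2 and column~1 have sum $1+e^v+me^{-u}$. Every other line has sum $n-4+2\cosh u+2\cosh\theta$. Thus all line sums are equal if
\begin{equation}\label{E:uv}
\sinh v=m\sinh u,\qquad 2(\cosh\theta-1)=(\cosh v-1)+(m-2)(\cosh u-1).
\end{equation}
These equations define $v$ and $\theta\ge0$ as continuous functions of $u$. Since
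\[
v'(u)^2=\frac{m^2(1+\sinh^2u)}{1+m^2\sinh^2u},
\]
the function $v$ is strictly concave on $[0,\infty)$, with $v'(0)=m$.

Use $\tau=2u+v$ as the parameter, and write $u=U(\tau)$ and $\theta=F(\tau)$. Then $U$ is odd and strictly convex on $[0,\infty)$, while $F$ is even and vanishes only at $0$. The corresponding matrix $\M_\tau$ is RL-symmetric with uniform weights.

(a) We first find an $a>0$ with $F(a)<2F(a/2)$. As $u\to\infty$, equations \eqref{E:uv} give $\tau=3u+\log m+o(1)$ and $\theta=u+\log(m-1)+o(1)$. Consequently,
\[
\lim_{a\to\infty}\big(2F(a/2)-F(a)\big)=\log(m-1)-\tfrac13\log m>0,
\]
and every large $a$ will do. For $n=5$, every small $a>0$ will do as well. Indeed, as $u\downarrow0$,
\[
\tau=5u-4u^3+O(u^5),\qquad \theta=\sqrt5\,\big(u-\tfrac{16}{15}u^3\big)+O(u^5),
\]
so $\sqrt5\,F(\tau)=\tau-\frac4{375}\tau^3+O(\tau^5)$.

The function $b\mapsto F(a)+F(b)-2F\big((a-b)/2\big)$ is negative at $0$ and positive at $a$. Let $b\in(0,a)$ be a zero, and put $c=(a-b)/2$. Comparing entries shows that
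\[
\M_a\oplus\M_{-b}=\D\M_c\D^{-1},\qquad \D=\diag(e^\eta,e^{-\eta},1,\dots,1),
\]
where $\eta=\big(U(a)-U(b)\big)/2-U(c)$. Hence the profile $\M_a,\M_{-b}$ is RL-symmetric. As $a=b+2c$ and $U(0)=0$, strict convexity gives $U(a)>U(b)+2U(c)$, that is, $\eta>0$. So alternative~2 alone has the smallest distortion. Apply Lemma~\ref{L:dist} with a ranking headed by this alternative. For $n=5$, the inconsistency tends to zero as $a\downarrow0$.

(b) Fix a small $\tau>0$, and aggregate the $(n-1)!$ relabellings of $\M_\tau$ that fix alternative~2. The comparisons among the other alternatives cancel. Every off-diagonal entry of row~2 becomes $q=\exp\big((v-mu)/(n-1)\big)<1$. The aggregate is thus consistent, with weight proportional to $q$ for alternative~2 and to $1$ for the rest.

Form the analogous list for each alternative $i$, and repeat it $k_i$ times, where $k_i$ is the position of $i$ in the second ranking. The aggregate of all these lists is consistent, with weights proportional to $q^{k_i/(k_1+\dots+k_n)}$. All individual weights are uniform, so Lemma~\ref{L:dist} completes the proof.
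\end{proof}

It follows that no compromise between the two eigenvectors can remove the problem.

\begin{corollary}
For every $n\ge5$, any ranking method that agrees with $EM$ on RL-symmetric matrices may put the unanimous winner of two decision-makers last. This covers the inverse left eigenvector and every entrywise mean of the normalized right and inverse left eigenvectors.
\end{corollary}

\begin{proof}
All three matrices in Proposition~\ref{P:profile}(a) are RL-symmetric.
\end{proof}

\subsection{Domains: counterexamples with six or more alternatives}

The reversals above might still be blamed on an asymmetry that appears when the decision-makers receive different weights. The next construction leaves no room for this.

\begin{proposition}\label{P:composite}
Let $n\ge6$ be composite. There is a reversible domain on which $EM$ satisfies $INV$ but violates $GCC$. The violation can be produced by two matrices with arbitrarily small inconsistency and a common weight vector, whose only best alternative is not a best alternative of the aggregate.
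\end{proposition}

\begin{proof}
Write $n=\ell m$ with $\ell\ge2$ and $m\ge3$, and split the alternatives into $\ell$ blocks of size $m$. Let $\X$ be any positive circulant matrix of order $m$, not necessarily reciprocal. Let $\A_\X\in\mathcal A^{n\times n}$ have all-ones diagonal blocks and $\X$ in every block above the diagonal. Entrywise geometric means and reciprocals of circulants are circulant, so the rescalings of the matrices $\A_\X$ form a reversible domain.

Let $x$ be the sum of the first row of $\X$, let $y$ be the sum of the reciprocals of its entries, and put $r=(x/y)^{1/\ell}$. Define $v_i=r^{-p}$ for $i$ in the $p$th block, and multiply entry $(i,j)$ of $\A_\X$ by $v_j/v_i$. All line sums of block $(p,q)$ become
\[
xr^{-(q-p)}\quad\text{if }p<q,\qquad yr^{p-q}=xr^{-(\ell+q-p)}\quad\text{if }p>q.
\]
These values depend only on $q-p$ modulo $\ell$. Hence every line of the whole matrix has sum $m+x(r^{-1}+\dots+r^{-(\ell-1)})$. By Lemma~\ref{L:line}, $\A_\X$ is RL-symmetric with Perron vector $\mathbf v$. By Lemma~\ref{L:inv}, $INV$ holds on the domain.

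Take $s>1$ and the two circulants with first rows
\[
(1/s,\,1,\,s,\,1,\dots,1)\qquad\text{and}\qquad(1/s,\,s,\,1,\,1,\dots,1),
\]
where the final $m-3$ entries are ones. Both give $r=1$ and $\lambda_{\max}-n=(\ell-1)(s+1/s-2)$, which tends to zero as $s\downarrow1$. The aggregate corresponds to the first row $(1/s,\sqrt s,\sqrt s,1,\dots,1)$, for which
\begin{equation}\label{E:gap}
y-x=\Big(\sqrt s-\frac1{\sqrt s}\Big)\Big(\sqrt s+\frac1{\sqrt s}-2\Big)>0.
\end{equation}
Thus $r<1$, and the distortion increases strictly from block to block. Apply Lemma~\ref{L:dist} with a ranking headed by a member of the first block. In the aggregate, this alternative is beaten by all $n-m$ members of the other blocks.
\end{proof}

\begin{example}
For $n=6$ and $s=2$, the two matrices are
\[
\begin{bmatrix}
1&1&1&1/2&1&2\\
1&1&1&2&1/2&1\\
1&1&1&1&2&1/2\\
2&1/2&1&1&1&1\\
1&2&1/2&1&1&1\\
1/2&1&2&1&1&1
\end{bmatrix}
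\quad\text{and}\quad
\begin{bmatrix}
1&1&1&1/2&2&1\\
1&1&1&1&1/2&2\\
1&1&1&2&1&1/2\\
2&1&1/2&1&1&1\\
1/2&2&1&1&1&1\\
1&1/2&2&1&1&1
\end{bmatrix}.
\]
Every line sums to $6.5$. So both decision-makers are indifferent among all alternatives, and Saaty's inconsistency ratio has the acceptable value $CR\approx0.08$. The group weights are proportional to $(r,r,r,1,1,1)$ with
\[
r=\sqrt{\frac{1/2+2\sqrt2}{2+\sqrt2}}\approx0.9874.
\]
After a row multiplication on $1$ by $1.01$ in both matrices, alternative~1 is the only winner of each decision-maker, but the group ranks it fourth. Yet the right and inverse left eigenvectors coincide for every weighted geometric mean of the two matrices.
\end{example}

The number of alternatives does not have to be composite.

\begin{proposition}\label{P:large}
The conclusion of Proposition~\ref{P:composite} holds for every sufficiently large $n$.
\end{proposition}

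\begin{proof}
We construct a family $\A(T)=[T^{\beta_{ij}}]$, $T>0$, with integers $\beta_{ij}=-\beta_{ji}$. For a Laurent polynomial $p$, write $p^*(T)=p(1/T)$, and let $p[h]$ be the coefficient of $T^h$.

The polynomial $f=T^3-T+1$ is positive on $[0,\infty)$, and $f(1)=1$. We use P\'olya's theorem \citep[Theorem~56]{HLP1952}: if a real polynomial $p$ is positive on $[0,\infty)$, then for all large $N$, the coefficients of $T^0,\dots,T^{N+\deg p}$ in $(1+T)^Np$ are positive. Accordingly, fix $d$ such that $g_2=(T+2+1/T)^d$ satisfies $(f^2g_2)[h]>0$ for $-d\le h\le d+6$. For a positive integer $L$, put
\[
g_3=Lg_2+1,\qquad N_j=g_j(1),\qquad S_j=ff^*g_j/N_j\qquad(j=2,3).
\]
Then $N_2$ and $N_3$ are coprime, $g_j^*=g_j$ and $S_j^*=S_j$. Moreover, $S_3\to S_2$ as $L\to\infty$. Fix $L$ so large that $f^2g_3$ has nonnegative coefficients and $\sum_h|S_2[h]-S_3[h]|\le1/4$.

Since $f(1)=1$, the Laurent polynomial $f^2g_j$ is a sum of exactly $N_j$ powers of $T$, counted with multiplicity. Let $\X_j$ be a circulant of order $N_j$ with these powers as its first row.

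By the Chinese remainder theorem, a large $n$ can be written as $n_1+n_2+n_3$ with
\[
N_2N_3\mid n_1,\quad N_2\mid n_2,\quad N_3\mid n_3,\qquad n_1=\tfrac n2+O(1),\quad n_2,n_3=\tfrac n4+O(1).
\]
Split the alternatives into sets $V_1,V_2,V_3$ of these sizes. Tile $V_1\times V_j$ with copies of $\X_j$ for $j=2,3$. Fill $V_2\times V_3$ with ones, and the transposed positions with the reciprocals.

Let $v_i=f/f^*$ on $V_1$ and $v_i=1$ elsewhere. After multiplying each entry $(i,i')$ by $v_{i'}/v_i$, every tile $\X_j$ and every reciprocal tile has line sums $ff^*g_j$. Therefore the off-diagonal blocks contribute the same amount $R_p$ to each row and each column indexed by $V_p$, where
\[
R_1=n_2S_2+n_3S_3,\qquad R_2=n_1S_2+n_3,\qquad R_3=n_1S_3+n_2.
\]
These have integer coefficients, $R_p^*=R_p$, and $R_p(1)=n-n_p$.

For $h\ge1$, put $k_{ph}=\max_qR_q[h]-R_p[h]$. Each $R_q[h]$ lies within $O(1)$ of the interval between $\frac n2S_2[h]$ and $\frac n2S_3[h]$, and only boundedly many $h$ occur. Hence, for large $n$,
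\[
2\sum_{h\ge1}k_{ph}\le\frac n8+O(1)\le n_p-1.
\]
So $V_p\times V_p$ can be filled with a reciprocal circulant whose first row contains $k_{ph}$ pairs $T^h,T^{-h}$ for each $h\ge1$, and ones otherwise. All line sums now have the same nonconstant coefficients and the same value $n$ at $T=1$, so they are identical. By Lemma~\ref{L:line}, $\A(T)$ is RL-symmetric with Perron vector $\mathbf v$ for all $T>0$.

The rescalings of the matrices $\A(T)$ form a reversible domain on which $INV$ holds. The ratio
\[
\frac f{f^*}=T^3\,\frac{T^3-T+1}{T^3-T^2+1}
\]
is not a constant multiple of a power of $T$. Its logarithm is thus analytic but not affine in $\log T$, so it is not midpoint-affine on any interval. Consequently, there are $T,T'$ arbitrarily close to $1$ for which the profile $\A(T),\A(T')$ has nonconstant distortion. Since $\A(1)$ is consistent, Lemma~\ref{L:dist} finishes the proof.
\end{proof}

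\subsection{Domains: there is no counterexample with five alternatives}

In view of Proposition~\ref{P:profile}, the case $n=5$ cannot be settled one matrix at a time. We shall extend the weighted geometric means of two matrices to all real weights and compare the two limits at infinity. Such limits connect the Perron vector with max-algebra, an idea applied to pairwise comparisons by \citet{EvdD2010} and \citet{Tran2013}.

In the next two lemmata, the alternatives are the residues modulo~5. The arcs $i\to i+2$ and $i\to i+3$ are called \emph{chords}. Let $\mathbf P$ be the adjacency matrix of the five chords $i\to i+2$, and let $\K_i$ be the adjacency matrix of the three chords
\[
i\to i+2,\qquad i+1\to i+4,\qquad i+3\to i+1.
\]

\begin{lemma}\label{L:chord}
Let $\N\ne\mathbf 0$ be a nonnegative matrix supported on chords, with no two opposite arcs in its support. Suppose that its $i$th row sum equals its $(i+1)$th column sum for every $i$. Then $\N$ is a multiple of $\mathbf P$ or $\mathbf P^\top$, or, after a rotation of the labels, $\N=y\K_0+z\K_2$ with $y>0$ and $z\ge0$.
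\end{lemma}

\begin{proof}
Replace each arc $i\to j$ by $i\to j-1$. The result is a circulation with steps $1$ and $2$, hence a positive combination of directed cycles. The steps of a cycle sum to a multiple of $5$. Up to cyclic order, they are therefore
\[
(1,1,1,1,1),\quad(2,2,2,2,2),\quad(1,2,2)\quad\text{or}\quad(1,1,1,2).
\]
The first three types correspond to $\mathbf P$, $\mathbf P^\top$ and the matrices $\K_i$. A cycle $i\to i+1\to i+2\to i+3\to i$ of the last type would require both chords between $i+1$ and $i+3$.

Each of the pairs $\{\mathbf P,\mathbf P^\top\}$, $\{\mathbf P,\K_i\}$, $\{\mathbf P^\top,\K_i\}$ and $\{\K_i,\K_{i+1}\}$ contains two opposite arcs. Since any three residues include two consecutive ones, only the stated combinations remain.
\end{proof}

\begin{lemma}\label{L:rigid}
Let $\A(t)=[c_{ij}e^{\beta_{ij}t}]$ be an RL-symmetric $5\times5$ pairwise comparison matrix for every $t\in\mathbb R$. Then $\log\big(w_i(\A(t))/w_j(\A(t))\big)$ is affine in $t$ for all $i,j$.
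\end{lemma}

\begin{proof}
Neither the assumption nor the conclusion changes if we relabel the alternatives, multiply $t$ by a positive constant, or rescale by $\diag(d_ie^{p_it})$. It suffices to show that these operations make $\A(t)$ constant, or circulant for all $t$. We shall repeatedly use the \emph{mirror family}
\[
\A(-t)^-=\big[c_{ij}^{-1}e^{\beta_{ij}t}\big].
\]
It is RL-symmetric too, with the same exponents and reciprocal coefficients. All limits below are taken as $t\to\infty$.

\medskip
\emph{Step 1: the dominant entries contain a Hamiltonian cycle.}
Let $\mu\ge0$ be the largest mean of $\beta$ along a directed cycle. Under the arc weights $\beta_{ij}-\mu$, no cycle has positive weight. Let $p_j$ be the largest weight of a possibly empty walk ending at $j$. Then $\beta_{ij}+p_i-p_j\le\mu$, so after rescaling we may assume that $\beta_{ij}\le\mu$ for all $i,j$. If $\mu=0$, then $\beta=0$ by skew-symmetry and we are done. Otherwise assume that $\mu=1$.

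Now $e^{-t}\A(t)$ converges to a nonnegative matrix $\M$. Its digraph $G$ consists of the arcs with $\beta_{ij}=1$. It has a cycle, but no loop and no two opposite arcs. Writing $\lambda(t)=\lambda_{\max}(\A(t))$, we have $e^{-t}\lambda(t)\to\rho$, where $\rho>0$ is the spectral radius of $\M$.

The normal form of $\A(t)$ divided by $\lambda(t)$ is doubly stochastic. Take a limit point of these matrices. By Birkhoff's theorem, its support contains a permutation. The product of $\bar a_{ij}(t)/\lambda(t)$ along a cycle equals that of $a_{ij}(t)/\lambda(t)$, so it tends to zero unless the cycle lies in $G$. All cycles of the permutation therefore lie in $G$ and have length at least three. As $n=5$, there is only one of them, and we label it $i\to i+1$.

Thus $\M$ is irreducible and, being a limit, RL-symmetric. After a constant rescaling, all its line sums equal $\rho$. The corresponding limit $\M'$ of the mirror family has the entries $1/m_{ij}$ on $G$, and it is RL-symmetric as well.

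\medskip
\emph{Step 2: the case when $G$ contains a chord.}
The chord entries of $\M$ in row $i$ sum to $\rho-m_{i,i+1}$, and so do those in column $i+1$. Hence Lemma~\ref{L:chord} applies to the chord part of $\M$. If this part is a multiple of $\mathbf P$ or $\mathbf P^\top$, then $\M$ is circulant and determines every comparison, so $\A(t)$ is circulant. Otherwise, after a rotation,
\[
\M=\begin{bmatrix}
0&x&y&z&0\\
0&0&x+z&0&y\\
0&0&0&x+y&z\\
0&y+z&0&0&x\\
\rho&0&0&0&0
\end{bmatrix},\qquad \rho=x+y+z,\quad x,y>0,\quad z\ge0.
\]
The normal form of $\M'$ has the same support and equal line sums. It therefore has the same shape, with parameters $x',y',z',\rho'$. Its product along any cycle of $G$ is the reciprocal of the product in $\M$.

The cycles $(0,1,4)$ and $(0,2,3,4)$ have products $xy\rho$ and $xy(x+y)\rho$. Hence
\[
(x+y)(x'+y')=1\qquad\text{and}\qquad xyx'y'\rho\rho'=1.
\]
The first equation implies $xyx'y'\le1/16$, so $\rho\rho'\ge16$. If $z=0$, then $z'=0$ and the first equation says that $\rho\rho'=1$, a contradiction.

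If $z>0$, then the cycles $(0,3,4)$ and $(0,1,2,4)$ give $(x+z)(x'+z')=1$. The cycle $(1,2,3)$ then gives $(y+z)(y'+z')=1$. So the median of $x+y$, $x+z$, $y+z$ is the reciprocal of the median of the primed sums. Any two of the three sums add up to more than $\rho$, so the first median exceeds $\rho/2$. Likewise, the second exceeds $\rho'/2$. Thus $\rho\rho'<4$, again a contradiction.

\medskip
\emph{Step 3: the case when $G$ contains no chord.}
Now $a_{i,i+1}(t)=H(t):=\rho e^t$ for all $i$, and $\w=\w(\A(t))$ tends to the uniform vector. Let $\gamma\in[0,1)$ be the largest exponent on a chord. Let $\N$ be the limit of the chord part of $e^{-\gamma t}\A(t)$, with row sums $r_i$ and column sums $s_i$. Row $i$ and column $i+1$ of the normal form give
\[
\lambda-1=H\frac{w_{i+1}}{w_i}+e^{\gamma t}\big(r_i+o(1)\big)
=H\frac{w_{i+1}}{w_i}+e^{\gamma t}\big(s_{i+1}+o(1)\big).
\]
Therefore
\begin{equation}\label{E:rs}
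r_i=s_{i+1}\quad\text{for all }i.
\end{equation}
Furthermore, $(\lambda-1)/H\to1$, $e^{\gamma t}/H\to0$, and the five ratios $w_{i+1}/w_i$ have product $1$. Solving for these ratios and taking logarithms yields
\begin{equation}\label{E:first}
\log\frac{w_{i+1}}{w_i}=\frac{e^{\gamma t}}{H}\Big(\frac15\sum_jr_j-r_i+o(1)\Big).
\end{equation}
The mirror family has the same shape, with $1/\rho$ in place of $\rho$. So \eqref{E:rs} remains true when every positive entry of $\N$ is replaced by its reciprocal.

Suppose first that $\gamma=0$. Then all chords are constant. With $b_i=c_{i,i+2}$, the two versions of \eqref{E:rs} read
\[
b_i+\frac1{b_{i-2}}=b_{i-1}+\frac1{b_{i+1}},\qquad
\frac1{b_i}+b_{i-2}=\frac1{b_{i-1}}+b_{i+1}.
\]
Dividing the first by the second gives $b_ib_{i+1}=b_{i-2}b_{i-1}$. Since $2$ generates the residues modulo~5, the product $b_ib_{i+1}$ does not depend on $i$. Hence $b_i=b_{i+2}$ for all $i$, and $\A(t)$ is circulant.

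Suppose now that $\gamma>0$. Then the support of $\N$ has no opposite arcs, and Lemma~\ref{L:chord} applies. If $\N$ is a multiple of $\mathbf P$ or $\mathbf P^\top$, then $\A(t)$ is circulant. If $\N=y\K_0+z\K_2$ with $y,z>0$, then the mirror version of $r_3=s_4$ says that $1/(y+z)=1/y+1/z$, which is false.

It remains to exclude $\N=y\K_0$. In this case
\[
a_{02}(t)=a_{14}(t)=a_{31}(t)=R(t):=ye^{\gamma t},\qquad |\beta_{03}|<\gamma,
\]
and $(r_0,\dots,r_4)=(y,y,0,y,0)$. Equating the sums of row~0 and column~1 of the normal form gives
\[
\bar a_{31}-\bar a_{02}=\bar a_{03}+\bar a_{04}-\bar a_{21}-\bar a_{41}.
\]
The last three terms are $O(e^{-\gamma t})$, so the right-hand side is $(1+o(1))\,a_{03}$. By \eqref{E:first}, the left-hand side is
\[
R\Big(\frac{w_1}{w_3}-\frac{w_2}{w_0}\Big)=\frac{R^2}{H}\Big(-\frac15+\frac45+o(1)\Big).
\]
Thus $a_{03}H/R^2\to3/5$. This quotient is a constant times an exponential function of $t$, so it is constant, and $c_{03}\rho/y^2=3/5$. The same argument for the mirror family gives $y^2/(c_{03}\rho)=3/5$, a contradiction.
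\end{proof}

\begin{proposition}\label{P:five}
Let $n\le5$. If $EM$ satisfies $INV$ on a domain, then every profile from the domain has constant distortion. In particular, $EM$ satisfies $AI$ and $GCC$ there.
\end{proposition}

\begin{proof}
By Lemma~\ref{L:inv}, all matrices of the domain are RL-symmetric. For $n\le4$, apply Proposition~\ref{P:four}.

Let $n=5$, take $\A$ and $\B$ from the domain, and put $\A(t)=[a_{ij}^{1-t}b_{ij}^t]$. For rational $t\in[0,1]$, this is an aggregate of copies of $\A$ and $\B$, so it is RL-symmetric. The Perron eigenvalue is simple, so the normalized right and left Perron vectors are analytic in $t$. Hence $\A(t)$ is RL-symmetric for every real $t$. By Lemma~\ref{L:rigid}, its weights are proportional to $w_i(\A)^{1-t}w_i(\B)^t$.

For a profile of $k\ge2$ matrices, let $\A$ be the aggregate of the first $k-1$, let $\B$ be the last one, and take $t=1/k$. The claim follows by induction on $k$.
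\end{proof}

\begin{corollary}
If $n\le5$, then $AI$, $GCC$ and $INV$ are equivalent for the Eigenvector Method on every reversible domain. The smallest number of alternatives for which this fails is six.
\end{corollary}

\begin{proof}
Since $AI$ implies $GCC$, the equivalence follows from Lemma~\ref{L:csato} and Proposition~\ref{P:five}. Proposition~\ref{P:composite} shows that it fails for $n=6$.
\end{proof}

\subsection{The size of the remaining reversal}

Even where right-left symmetry does not prevent a reversal, it limits the margin that can be overturned.

\begin{proposition}\label{P:size}
If every member of an RL-symmetric profile has $\lambda_{\max}\le n+\varepsilon$, then
\[
\big|\log(\delta_i/\delta_j)\big|\le\frac{2\varepsilon^{3/2}}n\qquad\text{for all }i,j.
\]
As $\varepsilon\to0$, the exponent $3/2$ is best possible already for two decision-makers and six alternatives, on a reversible domain where $INV$ holds.
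\end{proposition}

\begin{proof}
By the inequality of arithmetic and geometric means, the aggregate of the normal forms has row sums at most $n+\varepsilon$. So, as is well known, the aggregate of the profile also has $\lambda_{\max}\le n+\varepsilon$.

Consider any member of the profile, or the aggregate. Differentiation shows that
\[
|\sinh\xi-\xi|\le\tfrac43|\sinh(\xi/2)|^3=\tfrac16\big(2\cosh\xi-2\big)^{3/2}.
\]
Together with \eqref{E:sinh}, this gives
\[
\Big|\sum_je_{ij}\Big|\le\frac16\sum_j(2\cosh e_{ij}-2)^{3/2}\le\frac{(2\varepsilon)^{3/2}}6.
\]
If $g_i$ is the geometric mean of row $i$ of the matrix, then
\[
\Big|\log\frac{g_i}{g_j}-\log\frac{w_i}{w_j}\Big|=\frac1n\Big|\sum_h e_{ih}-\sum_h e_{jh}\Big|\le\frac{(2\varepsilon)^{3/2}}{3n}.
\]
Row geometric means commute with aggregation. Hence $|\log(\delta_i/\delta_j)|$ is at most twice this bound, and $2^{5/2}/3<2$.

For sharpness, take $n=6$ and $s=e^\xi$ in the proof of Proposition~\ref{P:composite}, and let $\xi\downarrow0$. Then $\varepsilon=s+1/s-2\sim\xi^2$. For the aggregate, $x,y\to3$, and $y-x\sim\xi^3/4$ by \eqref{E:gap}. Thus $\log(\delta_4/\delta_1)=\frac12\log(y/x)\sim\varepsilon^{3/2}/24$.
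\end{proof}

\section{Conclusions}

Right-left asymmetry accounts for every group rank reversal of the Eigenvector Method in small problems. With four alternatives, a reversal implies that one of the individual matrices or the group matrix is asymmetric. With five, all of these may be RL-symmetric, but asymmetry must appear under some other weighting of the decision-makers. With six, the unanimous winner may lose although the two eigenvectors agree under every weighting. Checking that the eigenvectors coincide, or averaging them, is therefore not a safeguard in general.

Two questions remain open. We do not know whether inversion implies aggregation invariance on every domain for $n=7$, or for the other finitely many primes that Proposition~\ref{P:large} does not reach. A description of all RL-symmetric matrices of order five, extending Lemma~\ref{L:four}, would also be of interest.

\end{document}
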